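\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\THAW}{{\sf THAW}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\textbf{Derivative-Free Optimization of Convex Functions\\ down to the Floor Set by Frozen Noise}}

\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We introduce \THAW, a randomized derivative-free method for convex functions whose values are corrupted by one fixed realization of a spatially correlated random field. Such noise cannot be reduced by repeating an evaluation, and it can create exponentially many stationary points. We treat fields that are sub-Gaussian with respect to a mixture of squared-exponential kernels, in high dimension $n$. Up to logarithmic factors, we show that (1) for noise of standard deviation $\sigma$, \THAW\ reaches accuracy $\sqrt n\,\sigma$ with polynomially many evaluations, whereas worst-case noise of size $\sigma$ is known to force $n\sigma$; (2) for each kernel, \THAW\ reaches an explicit noise floor, which under Gaussian noise cannot be beaten even by observing the noisy function everywhere; and (3) for stationary noise and Lipschitz objectives, neither the law of the noise nor its correlation length needs to be known.
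\end{abstract}

\section{Introduction}

We introduce \THAW, a randomized method for minimizing a convex function from values whose errors do not change when they are recomputed. The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)\qquad\mbox{given only values of}\qquad \tilde f(x)=f(x)+\nu(x),
\end{equation}
where the random field $\nu$ is drawn once, before the optimization starts. We call such noise \emph{frozen}. It is a model for deterministic simulations with adaptive meshes or iterative solvers. Their errors look random \cite{MW11}, but equal inputs give equal errors and nearby inputs give correlated ones.

Simulations of this kind are one motivation for the {\sf STARS} method of Chen and Wild \cite{CW}. That method combines Gaussian smoothing \cite{NS} with a noise-adjusted difference parameter \cite{MW12}. For additive noise of standard deviation $\sigma$, its guarantee stops at an accuracy of order $n\sigma$, which the authors interpret as the price of noise. Their analysis, however, draws new noise at each evaluation. In that model averaging reaches any accuracy, and the only question is the number of evaluations \cite{Shamir,LG,RH}. For frozen noise there is a true limit. We ask what it is and whether an efficient method can reach it.

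Persistent errors have mostly been analyzed in the worst case, as in implicit filtering \cite{GK} and in the analysis of gradient approximations \cite{BCCS}. If $|\nu|\le\Delta$ everywhere, the method of Belloni et al.\ \cite{BLNR} reaches accuracy $O(n\Delta)$ with polynomially many evaluations. Following Singer and Vondr\'ak \cite{SV}, Risteski and Li \cite{RL} showed that for small $\Delta$ the factor $n$ is necessary, up to logarithms. Recent work gives admissible levels of bounded or Lipschitz errors for further function classes \cite{PV,Log}. Persistent random noise has been studied for submodular maximization \cite{HS}.

These results leave a wide gap for (\ref{eq:prob}). Consider a Gaussian field of variance $\sigma^2$ with a single correlation length, smaller than the search region. Its supremum over the region is about $\sqrt n\,\sigma$, so \cite{BLNR} gives accuracy about $n^{3/2}\sigma$. A global minimizer of $\tilde f$ over the region has accuracy about $\sqrt n\,\sigma$. But even for quadratic $f$, the function $\tilde f$ is a standard model of a glassy landscape and can have exponentially many stationary points \cite{Fy}.

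In this paper we close the gap. The noise may be any mixture of correlation lengths. Let $\sigma(r)$ be the size, on the search region, of the components with correlation length at least $r$. Let $\omega(r)$ be the error caused by smoothing $f$ at radius $r$. We prove that the attainable accuracy is, up to logarithmic factors,
\[
\inf_r\ \big\{\omega(r)+\sqrt n\,\sigma(r)\big\}\ \le\ \sqrt n\,\sigma .
\]
\THAW\ (Tree search with Held-out noise and Adaptive Widening) attains this accuracy with polynomially many evaluations (Theorems~\ref{thm:sim} and~\ref{thm:stat}). Under Gaussian noise no method does better, whatever its budget (Theorem~\ref{thm:lower}). Thus a polynomial budget is essentially as good as an unlimited one, in contrast to the factor $n$ that separates them under worst-case noise.

Several ingredients have precedents. Rank-one updates of a sampling covariance appear in evolution strategies \cite{HO}. Log-determinant potentials, and averaging a query with a random point, are used in bandit convex optimization \cite{BLE,LG}. Our leave-one-out step is in the spirit of sample compression \cite{LW}, and the lower bound uses the customary hypercube prior, as in \cite{Shamir}. The new elements are a proximal power iteration that exposes flat directions of $f$, the fact that polylogarithmically many such directions suffice, and the use of copies of the noise in place of its unobservable gradient.

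Section~\ref{sec:prelim} defines the model and Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:sim} analyzes it when the noise can be simulated, and Section~\ref{sec:stat} treats stationary noise of unknown law. Section~\ref{sec:lower} proves the lower bound and works out an example.

\section{Frozen Noise Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for the coordinate vectors, and $u$ for a standard Gaussian vector in $\R^n$, where $n\ge3$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants.

\begin{assumption}[Objective]\label{as:f}
The function $f:\R^n\to\R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. It is $L_0$-Lipschitz and its gradient is $L_1$-Lipschitz. One of $L_0,L_1$ may be infinite, in which case that condition is dropped.
\end{assumption}

In particular, $f$ may be nonsmooth. We put $f^*=f(x^*)$ and
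\[
\omega(r)=\min\{L_0r,\,L_1r^2\},\qquad V=\omega(R).
\]
Then $f(x)-f^*\le\omega(\|x-x^*\|)$, so the origin has accuracy $V$.

\subsection{The Noise and Its Floor}

Let $\rho$ be a measure on $(0,\infty)$ of total mass $\sigma^2\in(0,\infty)$, and let
\[
\Gamma(x)=\int e^{-\|x\|^2/(2\ell^2)}\,\rho(d\ell).
\]
By Schoenberg's theorem \cite{Sch}, these are all the continuous radial covariance functions that are valid in every dimension and vanish at infinity. They include the squared-exponential, exponential, Mat\'ern and rational quadratic kernels.

\begin{assumption}[Noise]\label{as:nu}
The field $\nu$ has continuous sample paths. For all finite collections of points $x_i$ and real numbers $a_i$,
\[
\E\exp\Big(\sum_i a_i\nu(x_i)\Big)\le\exp\Big(\frac12\sum_{i,j}a_ia_j\Gamma(x_i-x_j)\Big).
\]
\end{assumption}

Equality holds for the centered Gaussian field with covariance $\Gamma$. For a finite signed measure $\pi$, approximation by finite sums and Fatou's lemma show that $\int\nu\,d\pi$ is sub-Gaussian with variance proxy
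\[
\|\pi\|_\Gamma^2=\iint\Gamma(x-y)\,\pi(dx)\,\pi(dy).
\]
We define the \emph{noise floor} $\epsilon_*$ by
\begin{equation}\label{eq:floor}
\sigma(r)^2=\int_{[r,\infty)}\min\Big\{1,\frac{R^2}{\ell^2}\Big\}\rho(d\ell),
\qquad
\epsilon_*=\min\Big\{V,\ \inf_{0<r\le R}\big[\omega(r)+\sqrt n\,\sigma(r)\big]\Big\}.
\end{equation}
Letting $r\to0$ shows that $\epsilon_*\le\sqrt n\,\sigma$.

\begin{assumption}[Target accuracy]\label{as:eps}
The target $\epsilon\in(0,V)$ satisfies
\[
\epsilon\ge C_0\Lambda^{15}\epsilon_*\quad\mbox{and}\quad n\ge C_0\Lambda,
\qquad\mbox{where } \Lambda=\log\frac{n(V+\sigma)}{\epsilon}
\]
and $C_0$ is a sufficiently large absolute constant.
\end{assumption}

The second inequality says that $n$ is large and that $(V+\sigma)/\epsilon$ is not exponentially large in $n$. A quantity bounded by $e^{O(\Lambda)}$ is polynomial in $n$, $V/\epsilon$ and $\sigma/\epsilon$.

\section{The {\sf THAW} Algorithm}\label{sec:alg}

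In the algorithm and its analysis we rescale so that $R=V=1$. Then $r^2\le\omega(r)\le r$ for $r\le1$. Let $\eta=\epsilon/(C_0\Lambda^{15})$, define $r_0$ by $\omega(r_0)=2\eta$, and set
\begin{gather*}
D=\lceil40\Lambda\rceil,\qquad k=D\lceil3\Lambda\rceil,\qquad \theta=\frac1{8k\sqrt D},\qquad K=\frac3\theta,\\
S=\lceil\log_2(2/\epsilon)\rceil,\qquad J=100\,S(k+1)\lceil\Lambda\rceil,\qquad \lambda=C_1J\eta\sqrt{k\Lambda},\qquad N=\lceil e^{C_2\Lambda}\rceil .
\end{gather*}
The absolute constants $C_1,C_2$ are fixed below and do not depend on $C_0$. Let $T$ be the least integer with $J^{T-1}\ge4K\sqrt n$, and let $B=\{x:\|x\|\le2K\}$.

Assumption~\ref{as:eps} gives $n\ge C_0$, so $\Lambda\ge\log C_0$ is large. It follows that $\eta\ge e^{-2\Lambda}$, $D\le n$, $T\le\Lambda$ and $J^T\le J^2e^\Lambda$. Since $\epsilon_*\le\eta$, some $r'\le1$ has $\omega(r')+\sqrt n\,\sigma(r')\le2\eta$, and necessarily $r'\le r_0$. Therefore
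\begin{equation}\label{eq:r0}
2e^{-2\Lambda}\le r_0\le1,\qquad \sqrt n\,\sigma(r_0)\le2\eta .
\end{equation}

A \emph{state} consists of an anchor $c$ and a list $c_1,\dots,c_j$ with $0\le j\le k$, all of norm at most $3$. With $d_i=c_i-c$, it determines
\[
m=c+\frac1{4k}\sum_i d_i,\qquad
\Sigma=\frac{Dr_0^2}{n}I+\theta^2\sum_i d_id_i^\top,\qquad
\psi(\ell)=\log\det\Big(I+\frac{2\Sigma}{\ell^2}\Big).
\]
The \emph{radius} $r$ of the state is the solution of $\psi(r)=D$. Smoothing with covariance $\Sigma$ will remove the noise at correlation lengths below $r$. For a function $g$, define
\[
\G g(x)=\E_u\,g(m+Ax+\Sigma^{1/2}u),\qquad A=(r^2I+2\Sigma)^{1/2}.
\]
As in \cite{NS,CW}, gradients are estimated by random differences. With $\xi=m+Ax$,
\begin{equation}\label{eq:oracle}
s_g(x)=\tfrac12\big[g(\xi+\Sigma^{1/2}u)-g(\xi-\Sigma^{1/2}u)+\zeta\big]A\Sigma^{-1/2}u
\end{equation}
is an unbiased estimate of $\nabla\G g(x)$. The independent variable $\zeta\sim\mathcal N(0,1)$ is needed only in Section~\ref{sec:stat}.

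The algorithm uses auxiliary copies $\nu_1,\dots,\nu_{J-1}$ of the true noise $\nu_0=\nu$. It adds them to the objective and works with
\[
\tilde g=\tilde f+P+\nu_1+\dots+\nu_{J-1},\qquad P(x)=\max\{\|x\|-1,0\}^2 .
\]
The true noise is then one of $J$ interchangeable terms.

\begin{algorithm}[ht]
\caption{(\THAW)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $c\gets0$. Perform $S$ phases, each consisting of Steps 2--5, and return $c$.
\STATE Empty the list.
\STATE Run Algorithm~\ref{alg:search} in the current state to obtain $p$. Put $c^+=m+Ap$. Abort if $\|c^+\|>3$.
\STATE If $\|p\|>K$ (a \emph{far step}), append $c^+$ to the list and go to Step 3. Abort instead if the list already has $k$ entries.
\STATE Otherwise set $c\gets c^+$ and end the phase.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{(Tree search with index set $\mathcal I=\{1,\dots,J-1\}$)}\label{alg:search}
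\begin{algorithmic}[1]
\STATE Create $2n$ roots, of depth $0$, with labels $\pm\mathbf e_1,\dots,\pm\mathbf e_n$. Apply Steps 2 and 3 to each node of depth less than $T$, using independent random draws.
\STATE Let $y$ be the label of the node. Starting from $x=0$, repeat
\[
x\gets\mathrm{Proj}_B\Big(x-\frac2{\lambda t}\big[s_{\tilde g}(x)+\lambda(x-y)\big]\Big),\qquad t=1,\dots,N .
\]
The last iterate is the \emph{point} $p$ of the node.
\STATE If $\|p\|>K$, the node is \emph{far} and has no children. Otherwise, for each $i\in\mathcal I$, let $\hat s_i$ be the average of $N$ draws of $s_{\nu_i}(p)$. Put $q_i=p+(J/\lambda)\hat s_i$, and create a child with index $i$ and label $Jq_i$.
\STATE Give the nodes independent uniform priorities. Return the point of the far node of highest priority. If no node is far, return the point of the root $\mathbf e_1$.
\end{algorithmic}
\end{algorithm}

The search is a power iteration. If a much better point lies in some unknown direction, the overlap of the labels with that direction grows geometrically along some branch, until a node becomes far. A far node reveals a long direction in which $f$ hardly increases. Smoothing along it costs little and enlarges the radius of the state.

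\section{Noise That Can Be Simulated}\label{sec:sim}

Throughout this section, Assumptions~\ref{as:f}--\ref{as:eps} hold together with the following one.

\begin{assumption}[Copies of the noise]\label{as:copies}
The fields $\nu_0=\nu,\nu_1,\dots,\nu_{J-1}$ are exchangeable, and the algorithm can evaluate $\nu_1,\dots,\nu_{J-1}$.
\end{assumption}

Independent copies qualify. For a Gaussian field of known covariance, they can be generated one value at a time by conditioning.

\subsection{Noise and Gaussian Smoothing}

In every state, $\theta^2\sum_i\|d_i\|^2\le36k\theta^2\le1$. Also $\psi(r_0)\ge n\log(1+2D/n)\ge D$ and $\psi(\ell)\le2\tr\Sigma/\ell^2$. Hence
\begin{equation}\label{eq:state}
e^{-5\Lambda}I\preceq\Sigma\preceq2I,\qquad \tr\Sigma\le2D,\qquad r_0\le r\le2,\qquad \|A\|^2\le8 .
\end{equation}
The first lemma holds for all states at once, so it applies to states that depend on the noise.

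\begin{lemma}\label{lem:noise}
If $C_1$ is large enough, then with probability at least $0.99$ the following hold for all $i$, all states and all $x\in B$:
\[
\|\nabla\G\nu_i(x)\|\le\frac\lambda{2J},\qquad
\|\nabla^2\G\nu_i(x)\|\le\frac\lambda{2J},\qquad
\E_u\,\nu_i(m+Ax+\Sigma^{1/2}u)^4\le e^{O(\Lambda)} .
\]
\end{lemma}

\begin{proof}
It suffices to treat $\nu$, with failure probability $1/(100J)$. Write $\xi=m+Ax$.

We begin with the last bound. Let $Q=\mathcal N(0,4I)$. By (\ref{eq:state}), the density of $\mathcal N(\xi,\Sigma)$ with respect to $Q$ is at most $\det(4\Sigma^{-1})^{1/2}e^{\|\xi\|^2/4}$. This is at most $e^M$ for an integer $M=e^{O(\Lambda)}$ that does not depend on the state or on $x$. Thus
\[
\E_u\,\nu(\xi+\Sigma^{1/2}u)^4\le e\Big(\int\nu^{4M}dQ\Big)^{1/M}.
\]
The right side has expectation at most $C\sigma^4M^2$, and Markov's inequality gives the bound. The same integrability shows that $\G\nu$ is smooth and may be differentiated under the integral.

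Now fix a unit vector $a$ and $q\in\{1,2\}$. The directional derivative $\partial_a^q\G\nu(x)$ equals $\int\nu\,d\pi$, where the density of $\pi$ is the $q$th derivative of the $\mathcal N(\xi,\Sigma)$ density with respect to $\xi$ in the direction $Aa$. A Gaussian integral gives, for independent $u,u'$,
\[
\E\,\Gamma\big(Ah+\Sigma^{1/2}(u-u')\big)=\int e^{-\psi(\ell)/2}e^{-h^\top H_\ell h/2}\rho(d\ell),
\qquad H_\ell=A(\ell^2I+2\Sigma)^{-1}A .
\]
Differentiating $2q$ times at $h=0$, we obtain
\begin{equation}\label{eq:var}
\|\pi\|_\Gamma^2\le3\int e^{-\psi(\ell)/2}\|H_\ell\|^q\rho(d\ell).
\end{equation}

For $\ell\ge r$ we have $\|H_\ell\|\le\min\{1,8/\ell^2\}$. By (\ref{eq:r0}), these lengths contribute at most $8\sigma(r_0)^2\le32\eta^2/n$ to the integral.

For $\ell<r$ we have $\|H_\ell\|\le r^2/\ell^2$. The function $\psi$ is convex in $\log\ell$, and $\psi(4)\le D/4$. Therefore
\[
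\frac{\psi(\ell)-D}{\log(r/\ell)}\ge\frac{D-\psi(4)}{\log(4/r)}\ge\frac{30\Lambda}{3\Lambda}\ge8 .
\]
So the integrand is at most $e^{-D/2}$, and these lengths contribute at most $\sigma^2e^{-D/2}\le\eta^2/n$. By (\ref{eq:var}), $\|\pi\|_\Gamma\le10\eta/\sqrt n$.

The measure $\pi$ is determined by $q$ and by $(\xi,Aa,d_1,\dots,d_k)\in\R^{(k+2)n}$, where the list is padded with zeros. This vector lies in a ball of radius $e^{O(\Lambda)}$. On that ball $\Sigma\succeq e^{-5\Lambda}I$. Hence each partial derivative of the density of $\pi$ in these parameters is a Gaussian density times a polynomial of degree at most four in the standardized variable, with coefficients $e^{O(\Lambda)}$. The density is therefore $e^{O(\Lambda)}$-Lipschitz in the parameters as an element of $L^1$. Since $\|\cdot\|_\Gamma\le\sigma\|\cdot\|_{L^1}$, the family of all $\pi$, together with $0$, has covering numbers $\mathcal C(t)\le(e^{C\Lambda}/t)^{(k+2)n}$ in the norm $\|\cdot\|_\Gamma$, for $t\le1$.

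Dudley's inequality \cite[Theorem 8.1.6]{Ver} states that a process with sub-Gaussian increments has oscillation at most $C\big(\int_0^{\rm diam}\sqrt{\log\mathcal C(t)}\,dt+v\cdot{\rm diam}\big)$, with probability at least $1-2e^{-v^2}$. Here the diameter is at most $20\eta/\sqrt n$. Taking $v=\sqrt\Lambda$ gives $\sup_\pi|\int\nu\,d\pi|\le C\eta\sqrt{k\Lambda}$, which is at most $\lambda/(2J)$ for $C_1\ge2C$.
\end{proof}

Let $\phi=f-f^*+P$. This function is convex, with $\phi(x^*)=0$, $\phi(0)\le1$ and $P(x)\le\phi(x)\le2(1+\|x\|)^2$. The gradient of $P$ is $2$-Lipschitz, so
\begin{equation}\label{eq:iso}
\E_u\,\phi\big(x+r_0\sqrt{D/n}\,u\big)\le\phi(x)+D\omega(r_0)+Dr_0^2\le\phi(x)+4D\eta .
\end{equation}
In a given state, write $F=\G\phi$, $W_i=\G\nu_i$ and $W=\sum_{i=0}^{J-1}W_i$. Then $F$ is smooth and convex, and $\G\tilde g=f^*+F+W$. On the event of Lemma~\ref{lem:noise}, $\|\nabla W\|$ and $\|\nabla^2W\|$ are at most $\lambda/2$ on $B$. For a node with label $y$, we may therefore define
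\begin{equation}\label{eq:prox}
\bar p=\arg\min_{x\in B}\Big\{F(x)+W(x)+\frac\lambda2\|x-y\|^2\Big\},\qquad
\bar q_i=\bar p+\frac J\lambda\nabla W_i(\bar p),
\end{equation}
where the function being minimized is $\lambda/2$-strongly convex. We call the node \emph{accurate} if
\[
\|p-\bar p\|\le1,\qquad F(p)\le F(\bar p)+\lambda,\qquad \|q_i-\bar q_i\|\le\frac1{4\sqrt n}\ \mbox{ for each child }i .
\]

We first analyze the \emph{ideal algorithm}, which is \THAW\ with index set $\mathcal I=\{0,1,\dots,J-1\}$. It cannot be implemented, because it evaluates $\nu_0$. That access is removed in the proof of Theorem~\ref{thm:sim}.

\begin{lemma}\label{lem:acc}
Fix fields for which the conclusions of Lemma~\ref{lem:noise} hold. If $C_2$ is large enough, then with probability at least $0.99$ every node processed by the ideal algorithm is accurate, and every label has norm at most $2JK$.
\end{lemma}

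\begin{proof}
If a node is accurate and not far, then $\|q_i\|\le K+1+\frac12+\frac14\le2K$. So the bound on labels holds until the first inaccurate node. Consider a node with $\|y\|\le2JK$.

By (\ref{eq:state}), Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality, the estimates $s_{\tilde g}$, $s_\phi$ and $s_{\nu_i}$ have second moments at most $e^{O(\Lambda)}$ on $B$. In particular, $F$ is $e^{O(\Lambda)}$-Lipschitz on $B$.

For an $\alpha$-strongly convex function and unbiased gradient estimates of second moment at most $G^2$, projected stochastic gradient descent with steps $1/(\alpha t)$ has mean squared distance at most $4G^2/(\alpha^2N)$ from the minimizer after $N$ steps \cite[Lemma 1]{RSS}. Step 2 of Algorithm~\ref{alg:search} is this method applied to (\ref{eq:prox}). Thus $\E\|p-\bar p\|^2\le e^{O(\Lambda)}/N$. Averaging gives $\E\|\hat s_i-\nabla W_i(p)\|^2\le e^{O(\Lambda)}/N$, and the map $x\mapsto x+(J/\lambda)\nabla W_i(x)$ is $\frac32$-Lipschitz on $B$.

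By Markov's inequality, the node is inaccurate with probability at most $e^{O(\Lambda)}/N$. The whole run has at most $4nJ^TS(k+1)=e^{O(\Lambda)}$ nodes, so a union bound finishes the proof.
\end{proof}

\subsection{Convergence Analysis}

The next two lemmas are deterministic. They concern the ideal algorithm on the events of Lemmas~\ref{lem:noise} and~\ref{lem:acc}. The first says that a search either finds a distant point of nearly the same value or nearly minimizes $F$ over all of $\R^n$.

\begin{lemma}\label{lem:search}
The point $p$ returned by the ideal search satisfies $F(p)\le F(0)+19\lambda JK^2$. If $\|p\|\le K$, then also
\[
F(p)\le\inf_{\R^n}F+19\lambda JK^2 .
\]
\end{lemma}

\begin{proof}
At any node, the gradient of $W+\frac\lambda2\|\cdot-y\|^2$ has norm at most $\lambda(\frac12+2K+2JK)\le3\lambda JK$ on $B$. The diameter of $B$ is $4K$. Hence the point of every node satisfies
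\begin{equation}\label{eq:local}
F(p)\le F(\bar p)+\lambda\le\min_BF+13\lambda JK^2 .
\end{equation}
This proves the first claim.

Suppose that the returned point has norm at most $K$, so that no node is far. By (\ref{eq:local}), it suffices to rule out a point $z$ with $F(z)<\min_BF-6\lambda JK^2$. Such a $z$ is nonzero. Put $v=z/\|z\|$.

At each processed node, $\|\bar p\|\le K+1$, so $\bar p$ is interior to $B$. The optimality condition in (\ref{eq:prox}) gives $\|\nabla F(\bar p)\|\le3\lambda JK$ and
\begin{equation}\label{eq:mean}
\frac1J\sum_{i=0}^{J-1}\bar q_i=\bar p+\frac1\lambda\nabla W(\bar p)=y-\frac1\lambda\nabla F(\bar p).
\end{equation}
The noise has cancelled from the right side. By convexity,
\[
\langle\nabla F(\bar p),z\rangle\le F(z)-F(\bar p)+\langle\nabla F(\bar p),\bar p\rangle<-6\lambda JK^2+6\lambda JK^2=0 .
\]
So (\ref{eq:mean}) shows that $\langle\bar q_i,v\rangle\ge\langle y,v\rangle$ for some $i$. The label $y'$ of that child satisfies $\langle y',v\rangle\ge J\big(\langle y,v\rangle-\frac1{4\sqrt n}\big)$, and hence
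\[
\langle y',v\rangle-\frac1{2\sqrt n}\ge J\Big(\langle y,v\rangle-\frac1{2\sqrt n}\Big).
\]
Some root has $\langle y,v\rangle\ge1/\sqrt n$. Following such children to depth $T$ gives a label of norm greater than $J^T/(2\sqrt n)\ge2JK$. This contradicts Lemma~\ref{lem:acc}.
\end{proof}

Let $\tau=19\lambda JK^2+5D\eta$. We have $k=O(\Lambda^2)$, $K=O(\Lambda^{5/2})$ and $J=O(\Lambda^4)$. Thus $\tau=O(\Lambda^{29/2})\eta$, and we choose $C_0$ so that $\tau\le\epsilon/8$.

\begin{lemma}\label{lem:phase}
A phase whose anchor satisfies $\phi(c)\le1$ does not abort. It ends with a new anchor $c^+$ such that $\phi(c^+)\le\frac12\phi(c)+2\tau$.
\end{lemma}

\begin{proof}
We show by induction that every listed point has $\phi(c_i)\le\phi(c)+2\tau$. The vector $m+\Sigma^{1/2}u$ has the law of
\[
Y+r_0\sqrt{D/n}\,u,\qquad Y=c+\sum_i\alpha_id_i,
\]
where the $\alpha_i\sim\mathcal N(\frac1{4k},\theta^2)$ and $u$ are independent. Except with probability $2ke^{-2D}$, every $\alpha_i$ lies in $[0,\frac1{2k}]$. In that case $Y$ is a convex combination of $c$ and the $c_i$, and $Y+\frac12(x^*-c)$ is a convex combination that gives weight $\frac12$ to $x^*$. Since $\sum_i\alpha_i\le\frac12$,
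\[
\phi(Y)\le\phi(c)+\tau,\qquad \phi\big(Y+\tfrac12(x^*-c)\big)\le\tfrac12\phi(c)+\tau .
\]
Both Gaussian vectors have a mean of norm at most $3$ and a covariance of trace at most $1$. By the growth bound on $\phi$ and the Cauchy--Schwarz inequality, the exceptional event contributes at most $C\sqrt k\,e^{-D}\le\eta$ to either expectation. With (\ref{eq:iso}) we obtain
\[
F(0)\le\phi(c)+\tau+5D\eta,\qquad F\big(\tfrac12A^{-1}(x^*-c)\big)\le\tfrac12\phi(c)+\tau+5D\eta .
\]
Jensen's inequality gives $\phi(c^+)\le F(p)$. Lemma~\ref{lem:search} now yields $\phi(c^+)\le\phi(c)+2\tau$, which completes the induction. It also yields $\phi(c^+)\le\frac12\phi(c)+2\tau$ when $\|p\|\le K$. In both cases $P(c^+)\le4$, so $\|c^+\|\le3$.

It remains to count far steps. At a far step put $d=c^+-c$, so that $A^{-1}d=p+\frac1{4k}\sum_iA^{-1}d_i$. Since $A^2\succeq\theta^2d_id_i^\top$, we have $\theta\|A^{-1}d_i\|\le1$. Therefore
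\begin{equation}\label{eq:far}
\theta\|A^{-1}d\|\ge\theta K-\tfrac14\ge2 .
\end{equation}
As $A\succeq rI$ and $\|d\|\le6$, a far step is possible only if $r\le3\theta<1$.

The radius does not decrease during a phase. Suppose that it equals $r_1$ at some time. From then on $4r_1^2I+2\Sigma\preceq4A^2$. By (\ref{eq:far}), each far step increases $\psi(2r_1)$ by
\[
\log\big(1+2\theta^2d^\top(4r_1^2I+2\Sigma)^{-1}d\big)\ge\log3>1 .
\]
After $D$ far steps $\psi(2r_1)>D$, so the radius has doubled. After $k$ far steps it would exceed $2^{3\Lambda}r_0>1$, and the next step could not be far.
\end{proof}

\begin{theorem}\label{thm:sim}
Under Assumptions~\ref{as:f}--\ref{as:eps} and~\ref{as:copies}, \THAW\ makes at most $(n(V+\sigma)/\epsilon)^{C}$ evaluations. With probability at least $0.97$ over the noise and the algorithm, its output $\hat x$ satisfies $f(\hat x)-f^*\le\epsilon$.
\end{theorem}

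\begin{proof}
There are $e^{O(\Lambda)}$ nodes, each using $O(JN)$ evaluations. By Lemmas~\ref{lem:noise}--\ref{lem:phase}, with probability at least $0.98$ the ideal algorithm returns a point with $f-f^*\le\phi\le2^{-S}+4\tau\le\epsilon$. We show that \THAW\ usually returns the same point.

Identify a potential node by the number of its search, its root, and the sequence of child indices leading to it. Attach independent random draws to all potential nodes, with the draws for $\hat s_i$ attached to child $i$. Run both algorithms with these draws. Let $U$ be the set of indices that occur on the paths to the nodes \emph{returned} by the ideal algorithm, over all its searches. On every outcome,
\[
|U|\le S(k+1)T\le J/100 .
\]

The function $\tilde g=f+P+\sum_{i=0}^{J-1}\nu_i$ is symmetric in the fields. If we permute the fields and relabel the draws accordingly, the ideal algorithm passes through the same states, and $U$ is permuted in the same way. By exchangeability, $\Prob(i\in U)$ does not depend on $i$. Hence $\Prob(0\in U)=\E|U|/J\le0.01$.

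Suppose that $0\notin U$ and that the two algorithms enter a search in the same state. The tree of \THAW\ consists of those ideal nodes whose paths avoid the index $0$. If the ideal tree has a far node, then its far node of highest priority lies in the tree of \THAW, and both algorithms return its point. Otherwise both return the point of the root $\mathbf e_1$. By induction, the outputs agree.
\end{proof}

\paragraph{Remarks:}
\begin{itemize}
\item The parameters of \THAW\ depend on $n$, $\epsilon$, $L_0$, $L_1$, $R$ and $\sigma$, but not otherwise on $\rho$.
\item The proof uses Assumption~\ref{as:nu} only through Lemma~\ref{lem:noise}. It needs neither Gaussianity nor stationarity.
\item Apart from evaluations, the work consists of polynomially many matrix--vector operations, with one eigendecomposition and one scalar equation per search.
\end{itemize}

\section{Stationary Noise of Unknown Law}\label{sec:stat}

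We now dispense with Assumption~\ref{as:copies}. A Lipschitz convex function is almost affine near a random distant point, so copies of a stationary noise can be read from $\tilde f$ itself.

\begin{assumption}[Stationarity]\label{as:stat}
The law of $\nu$ is invariant under translations, and $L_0<\infty$.
\end{assumption}

\subsection{Noise and Distant Differences}

Fix $h,\Omega>0$. Draw $b_0,\dots,b_{J-1}$ independently from $\mathcal N(0,\Omega^2I/2)$, and put $a_i=b_i-b_0$ and $\nu_i=\nu(a_i+\cdot)$. For $i\ge1$, the algorithm can evaluate
\[
\hat\nu_i(x)=\tilde f(a_i+x)-\sum_{j=1}^n x_j\,\frac{\tilde f(a_i+h\mathbf e_j)-\tilde f(a_i)}h .
\]

\begin{lemma}\label{lem:far}
Under Assumptions~\ref{as:f}, \ref{as:nu} and~\ref{as:stat}, the fields $\nu_0=\nu,\nu_1,\dots,\nu_{J-1}$ are exchangeable. For $i\ge1$ and $H\le h/\sqrt n$,
\[
\E\sup_{\|x\|\le H}\big|\hat\nu_i(x)-\nu_i(x)-f(a_i)\big|\le\frac{2nL_0h^2}\Omega+\frac{2\sqrt n\,\sigma H}h .
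\]
\end{lemma}

\begin{proof}
Given the $b_i$, the field $\nu(\cdot-b_0)$ has the law of $\nu$. So $(\nu_i)_i$ has the law of $(\nu(b_i+\cdot))_i$, which is exchangeable.

Let $a=a_i\sim\mathcal N(0,\Omega^2I)$. Almost surely $f$ is differentiable at $a$, and
\[
\delta(x)=f(a+x)-f(a)-\langle\nabla f(a),x\rangle
\]
is convex and nonnegative. The Hessian of $x\mapsto\E f(a+x)$ is $\Omega^{-1}\E[\nabla f(x+\Omega u)u^\top]$, which has norm at most $L_0/\Omega$. Hence $\E\delta(x)\le L_0\|x\|^2/(2\Omega)$, and $\bar\delta=\max_{j,\pm}\delta(\pm h\mathbf e_j)$ satisfies $\E\bar\delta\le nL_0h^2/\Omega$.

The quantity to be bounded equals
\[
\delta(x)-\sum_j\frac{x_j}h\,\delta(h\mathbf e_j)-\sum_j\frac{x_j}h\big[\nu(a+h\mathbf e_j)-\nu(a)\big].
\]
If $\|x\|\le H$, then $\sum_j|x_j|\le h$. So each of the first two terms is at most $\bar\delta$ in absolute value, the first by convexity. Each bracket has second moment at most $4\sigma^2$, and the Cauchy--Schwarz inequality bounds the last term.
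\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:stat}
Let Assumptions~\ref{as:f}--\ref{as:eps} and~\ref{as:stat} hold. For suitable $h$ and $\Omega$, depending only on the inputs $n,\epsilon,L_0,L_1,R,\sigma$, run \THAW\ with $\hat\nu_i$ in place of $\nu_i$. This method accesses only $\tilde f$ and makes at most $(n(V+\sigma)/\epsilon)^C$ evaluations. With probability at least $0.9$, its output satisfies $f(\hat x)-f^*\le\epsilon$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sim} applies to the run that uses the exact translates $\nu_i$. That run forms at most $N'=e^{O(\Lambda)}$ brackets of the form (\ref{eq:oracle}), and has no other access to the fields. By (\ref{eq:state}), with probability at least $0.99$ all their arguments have norm at most some $H=e^{O(\Lambda)}$.

Choose $h$, and then $\Omega$, so large that with probability at least $0.99$ all the suprema in Lemma~\ref{lem:far} are at most $1/(200JN')$. The constants $f(a_i)$ cancel in differences. So replacing the $\nu_i$ by the $\hat\nu_i$ shifts each such bracket by at most $1/(100N')$.

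The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(t,1)$ is at most $|t|$. Conditionally on $\nu$ and the $b_i$, we can therefore couple the variables $\zeta$ of the two runs, one bracket at a time, so that each bracket agrees except with probability $1/(100N')$. The two runs then have the same output with probability at least $0.97$. The success probability is at least $0.94$.
\end{proof}

\section{Optimality of the Noise Floor}\label{sec:lower}

\subsection{Lower Bound}

We return to general $R$ and $V$. An \emph{estimator} is any measurable, possibly randomized, function of the whole field $\tilde f$. It may depend on $\rho$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\nu$ be centered Gaussian with covariance $\Gamma$. For every estimator $\hat x$, some $f$ satisfying Assumption~\ref{as:f} has
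\[
f(\hat x)-f^*\ge\frac{c_0\,\epsilon_*}{\sqrt{\log_2(4V/\epsilon_*)}}
\]
with probability at least $0.9$. If $\rho$ is a point mass, the denominator can be omitted.
\end{theorem}

\begin{proof}
For $0<a\le R$, let $\beta(a)=\int_{[a,\infty)}(a/\ell)^2\rho(d\ell)$. We first show that an error of order
\begin{equation}\label{eq:onescale}
\min\{\omega(a),\sqrt{n\beta(a)}\}
\end{equation}
is unavoidable. Assume that $\beta(a)>0$ and put $s^2=\beta(a)/a^2$. Let $w$ be the probability measure $(s\ell)^{-2}\rho(d\ell)$ on $[a,\infty)$, and set
\[
\chi(x)=\int e^{-\|x\|^2/(2\ell^2)}w(d\ell),\qquad h_\ell(x)=\sqrt{\ell^2+\|x\|^2}-\ell .
\]
For $b>0$ and $v\in\{\pm n^{-1/2}\}^n$, define
\[
f_v(x)=b\Big[3h_a(x)+C_3\int h_\ell(x)\,w(d\ell)+\langle v,x\rangle\chi(x)\Big],
\]
where $C_3=\sup_{t\ge0}(3t+t^3)(1+t^2)^{3/2}e^{-t^2/2}$.

With $t=\|x\|/\ell$, the function $\langle v,x\rangle e^{-t^2/2}$ has gradient of norm at most $1$ and Hessian of norm at most $\ell^{-1}(3t+t^3)e^{-t^2/2}$. Also $\ell^{-1}(1+t^2)^{-3/2}I\preceq\nabla^2h_\ell\preceq\ell^{-1}I$. Put $C_4=2C_3+4$. Then $f_v$ is convex and $C_4b$-Lipschitz, and its gradient is $C_4b/a$-Lipschitz. The Lipschitz conditions of Assumption~\ref{as:f} hold if $ab\le\omega(a)/C_4$.

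For $\|x\|\ge a$ we have $3h_a(x)\ge\|x\|$, and so $f_v(x)\ge0$. Consequently,
\begin{equation}\label{eq:overlap}
f_v(x)\ge-ab\,|\langle v,x/\|x\|\rangle|\qquad\mbox{for all }x\ne0 .
\end{equation}
For $0\le t\le1$, the bounds $h_\ell(x)\le\|x\|^2/(2a)$ and $\chi(-tav)\ge\frac12$ give $f_v(-tav)\le ab[(3+C_3)t^2-t]/2$. Hence $f_v^*\le-2c_1ab$, where $c_1=1/(16(3+C_3))$, and the minimizer has norm less than $a\le R$. By (\ref{eq:overlap}), accuracy $c_1ab$ requires $|\langle v,\hat v\rangle|\ge c_1$. Here $\hat v=\hat x/\|\hat x\|$, and $\hat v=0$ if $\hat x=0$.

Write $\nu$ as a sum of two independent Gaussian fields, carrying the lengths $\ell\ge a$ and $\ell<a$. Let $Z$ be the gradient of the first at the origin. Then $Z\sim\mathcal N(0,s^2I)$ and $\E[\nu(x)Z]=s^2\chi(x)x$. So the field $\nu^\perp(x)=\nu(x)-\langle Z,x\rangle\chi(x)$ is independent of $Z$. The observation $f_v+\nu$ is a fixed function of $\nu^\perp$ and $Y=Z+bv$.

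Draw $v$ uniformly, and suppose that $\gamma=b/(s\sqrt n)\le c_1/10$. Given $Y$, $\nu^\perp$ and the estimator's own randomness, the coordinates of $v$ are independent. Their means are $n^{-1/2}\tanh(\gamma Y_j/s)$, and their variances are at most $1/n$. Since $|\tanh t|\le|t|$,
\[
\E\langle v,\hat v\rangle^2\le\gamma^2(1+\gamma^2)+\frac1n\le\frac{c_1^2}{10}\qquad\mbox{for }n\ge n_0=20/c_1^2 .
\]
By Markov's inequality, for some $v$ the error exceeds $c_1ab$ with probability at least $0.9$. The choice $ab=\min\{\omega(a)/C_4,\ c_1\sqrt{n\beta(a)}/10\}$ gives (\ref{eq:onescale}).

Finally we choose $a$. Define $r<R$ by $\omega(r)=\epsilon_*/2$. Then (\ref{eq:floor}) gives $\sqrt n\,\sigma(r)\ge\epsilon_*/2$. Since $\omega(r)\le Vr/R$, the grid $r,2r,4r,\dots$ has at most $\log_2(4V/\epsilon_*)$ points in $[r,R]$. For each $\ell\ge r$, the largest grid point $a\le\min\{\ell,R\}$ satisfies $(a/\ell)^2\ge\frac14\min\{1,R^2/\ell^2\}$. The sum of $\beta(a)$ over the grid is therefore at least $\sigma(r)^2/4$. So some grid point has
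\[
n\beta(a)\ge\frac{\epsilon_*^2}{16\log_2(4V/\epsilon_*)}\qquad\mbox{and}\qquad\omega(a)\ge\frac{\epsilon_*}2 .
\]
If $\rho$ is a point mass at $\ell$, take $a=\min\{\ell,R\}$ instead. Then (\ref{eq:onescale}) equals $\epsilon_*$.
\end{proof}

\subsection{Illustrative Example}

Take $\Gamma(x)=\sigma^2e^{-\|x\|^2/(2\ell^2)}$ and suppose that $\sqrt n\,\sigma\le V$. Formula (\ref{eq:floor}) gives three regimes.
\begin{center}
\begin{tabular}{l|l|c}
\hline
Correlation length & Condition & Noise floor $\epsilon_*$\\ \hline
short & $\omega(\ell)\le\sqrt n\,\sigma$ & $\omega(\ell)$\\
intermediate & $\omega(\ell)\ge\sqrt n\,\sigma$ and $\ell\le R$ & $\sqrt n\,\sigma$\\
long & $\ell\ge R$ & $\sqrt n\,\sigma R/\ell$\\ \hline
\end{tabular}
\end{center}
In the first regime the attainable accuracy depends on the size of the noise only through logarithms. The floor tends to zero with $\ell$, in agreement with the independent-noise model. In the third regime the noise is nearly affine on the search region. In the second, smoothing isotropically over a correlation length can cost far more than $\sqrt n\,\sigma$, and \THAW\ avoids this cost by smoothing only along the directions that it discovers.

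\paragraph{Remarks:}
\begin{itemize}
\item The upper and lower bounds differ by a power of $\Lambda$. We have optimized neither this power nor the degree of the evaluation bound, and we make no claim about practical performance.
\item Theorem~\ref{thm:stat} evaluates $\tilde f$ far outside the ball of radius $R$, and relies on stationarity there. Theorem~\ref{thm:sim} does not use stationarity.
\item The dominating kernel is isotropic and the noise is additive. We do not know whether accuracy $\sqrt n\,\sigma$ is attainable with polynomially many evaluations for every stationary Gaussian field. The frozen analogue of the multiplicative model in \cite{CW} is also left open.
\end{itemize}

\end{document}
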